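# When Is the Optimal Update Rate Independent of the Cost of Age? A Characterization of Memoryless Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that sends status updates through an infinite-buffer first-come-first-served (FCFS) queue, with Bernoulli arrivals and i.i.d. service times of finite mean greater than one slot. For geometric service, one arrival probability is known to minimize different polynomial costs of the peak age of information (PAoI). We ask which service distributions have such a cost-independent optimum. We prove that a single arrival probability minimizes every non-decreasing cost of the PAoI if and only if service is geometric. When the service time has finite moments of all orders, the power costs alone force this conclusion. For the age of information (AoI) itself, we prove that no service distribution in this class has a cost-independent optimum. Finally, in the FCFS M/G/1 queue, the PAoI has such an optimum only for exponential service, where it is attained at load one half.

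## I. Introduction

The age of information (AoI) is the time since the generation of the freshest update held by a destination, and the peak age of information (PAoI) is its value just before a delivery. In an FCFS queue, rare updates leave the destination idle and frequent updates congest the buffer, so the best update rate lies in between [1]. Applications penalize staleness through different non-linear functions [2], [3], and one expects the best rate to depend on the function.

Kosta, Pappas, Ephremides, and Angelakis [4] found an exception. For the Geo/Geo/1 queue with service probability $\mu$, they showed that the arrival probability $1-\sqrt{1-\mu}$ minimizes both linear and quadratic costs of the PAoI. Their Proposition 1 asserts the same for all increasing polynomial costs, by analogy with these cases. In such a system the source can be tuned without knowing the application.

Most work on general service times concerns a fixed objective. In [5], the AoI and PAoI distributions are derived for continuous time queues. The mean AoI and PAoI of the Geo/G/1 queue are given in [6]. In [7], the rate that minimizes the mean AoI of an M/G/1 queue is learned online.

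The dependence of the optimal rate on the objective has been examined in particular models. For the D/M/1 queue, the authors of [8] observe that the rate minimizing the AoI violation probability varies with the threshold. In [9], the optimal rate under AoI and PAoI constraints is found to approach half the service rate for very tight and very loose thresholds. We are not aware of work asking which service distributions admit a cost-independent optimum. The question resembles Finch's characterization of exponential service by Poisson output [10], although the method needed here is different.

### A. Contributions

We first explain the observation of [4] by a symmetry between light and heavy load, and prove it for all non-decreasing costs (Theorem 1). Our main result is the converse (Theorem 2). Among service distributions on the positive integers with finite mean greater than one, only the geometric ones have a cost-independent optimal arrival probability for the PAoI. No shape or tail condition is imposed. In the same class, we show that the AoI never has such an optimum (Theorem 3). We also prove the PAoI characterization for the M/G/1 queue (Theorem 4).

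A cost-independent optimum leads to a non-linear convolution equation for the system time. We subtract the geometric solution and pair the difference with its own running sum. This device is borrowed from the multiplier method for the stability of feedback systems [11]. It yields a quadratic identity, which we show can hold only when the difference is zero.

## II. The FCFS Geo/G/1 Queue

Time is slotted, and an update is generated in each slot independently with probability $\lambda$. Updates wait in an infinite buffer and are served in order. Service times are i.i.d. on $\{1,2,\dots\}$ and independent of the arrivals. Their mean $m$ satisfies $1<m<\infty$; the excluded case $m=1$ has no queueing. The admissible rates are $0<\lambda<1/m$, and the queue is stationary.

For a random variable $X$, we write $X(x)=\Pr(X\le x)$, $P_X(x)=\Pr(X=x)$, and $X^*(z)=\mathbb E[z^X]$. For a sequence $f$, we write $\hat f(z)=\sum_{x\ge0}f(x)z^x$, so that $\hat X=X^*/(1-z)$. Table I lists the main symbols.

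**TABLE I. Notation**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $Y$, $S$ | interarrival and service time | $q$, $\beta$ | $1-\lambda$ and $\lambda/q$ |
| $W$, $T$ | waiting and system time | $p$, $r$ | $\Pr(W=0)$ and $1-p$ |
| $\Delta$, $A$ | AoI and PAoI | $a$ | smallest $x$ with $P_S(x)>0$ |

We use two results of [4, Sec. IV and Theorem 2], which follow [5]:

$$
A\overset{d}{=}\max(Y,T)+S,\qquad \Delta^*(z)=\lambda z\,\frac{T^*(z)-A^*(z)}{1-z}. \tag{1}
$$

Here $Y$, $T$, and $S$ are independent, and $Y(x)=1-q^x$.

Lindley's relation $W\overset d=(T-Y)^+$ gives

$$
W(x)=\lambda T(x+1)+qW(x+1),\quad x\ge0, \tag{2}
$$

or, in the z-domain,

$$
(z-q)W^*(z)=\lambda T^*(z)-pq(1-z). \tag{3}
$$

Since $T^*=W^*S^*$, we obtain the Pollaczek–Khinchine formula

$$
W^*(z)=\frac{p}{1-L(z)},\qquad L(z)=\beta\,\frac{z-S^*(z)}{1-z}=\sum_{k\ge1}\ell_kz^k, \tag{4}
$$

where $\ell_k=\beta\Pr(S>k)$. In particular, $r=L(1)=\beta(m-1)$, and

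$$
\mathbb E[A]=\frac1\lambda+m+\mathbb E[W],\qquad \mathbb E[W]=\frac{L'(1)}{p}. \tag{5}
$$

A *cost* is a non-decreasing function $f$ with $f(0)=0$. In the terminology of [4], $\mathbb E[f(\Delta)]$ is the average cost of update delay (CoUD), and $\mathbb E[f(A)]$ is the average peak cost (PCoUD).

We call an admissible rate *universal* for the PAoI if it minimizes $\mathbb E[f(A)]$ over the admissible rates for every cost $f$. Equivalently, it minimizes $\Pr(A>x)$ for every $x$. We call it *critical* if $dA(x)/d\lambda=0$ there for every $x$. Each $A(x)$ is a smooth function of $\lambda$ by (1) and (4), so a universal rate is critical. The same terms apply to the AoI.

## III. The FCFS Geo/Geo/1 Queue

**Theorem 1.** *Let $S$ be geometric with parameter $\mu\in(0,1)$, and let $\eta=\log\big((1-\lambda)/\sqrt{1-\mu}\big)$. The PAoI distribution depends on $\lambda$ only through $|\eta|$, and it is stochastically increasing in $|\eta|$. In particular, $\lambda^*=1-\sqrt{1-\mu}$ is universal for the PAoI.*

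*Proof.* By [4, Appendix C], $T(x)=1-\rho^x$ with $\rho=(1-\mu)/q$. Therefore

$$
\Pr(\max(Y,T)>x)=q^x+\rho^x-(q\rho)^x=2(1-\mu)^{x/2}\cosh(\eta x)-(1-\mu)^x.
$$

Adding the independent service time in (1) preserves the ordering. ∎

Thus two rates with $(1-\lambda_1)(1-\lambda_2)=1-\mu$ produce the same PAoI distribution, because passing from one to the other exchanges the distributions of $Y$ and $T$. The universal rate is the fixed point of this exchange.

## IV. The Case of General Service Times

### A. Main Result

**Theorem 2.** *Consider the FCFS Geo/G/1 queue with $1<m<\infty$, and let $0<\lambda<1/m$. The following are equivalent.*

- *(a) The rate $\lambda$ is universal for the PAoI.*
- *(b) All moments of $S$ are finite, and $\lambda$ minimizes $\mathbb E[A^k]$ for every integer $k\ge1$.*
- *(c) The rate $\lambda$ is critical for the PAoI.*
- *(d) The service time is geometric with parameter $\mu=1-(1-\lambda)^2$.*

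**Remark.** The mean together with finitely many thresholds cannot force (d). Take a geometric distribution and add $\varepsilon(1,-3,3,-1)$, with $\varepsilon$ small, to four consecutive probabilities beyond slot $n$. This preserves the total mass and the first two moments. By (1), (4), and (5), it changes neither $\mathbb E[A]$ nor $A(x)$ for $x\le n$, at any $\lambda$.

### B. Critical Rates

**Lemma 1.** *Condition (b) implies condition (c).*

*Proof.* See Appendix A. ∎

Define

$$
b(x)=\frac{\lambda xq^x}{1-q^x},\quad x\ge1,
$$

so that $b(1)=q$ and $b(2)=2q^2/(1+q)$. The function $y/(e^y-1)$ is decreasing and convex on $(0,\infty)$, and its reciprocal is convex. Hence $b$ is decreasing and convex, and $1/b$ is convex. Products such as $bT$ are pointwise and are set to zero at $x=0$.

**Lemma 2.** *Let $\lambda$ be critical for the PAoI. Then $W^*$, $T^*$, and $S^*$ converge for $|z|<1/q$, and*

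$$
\hat T(z)\big(1-W^*(z)\big)=p\,\widehat{bT}(z). \tag{6}
$$

*Moreover,*

$$
r=p\,b(a),\qquad \mathbb E[T]=\mathbb E[Y],\qquad \bar k:=\frac{L'(1)}{L(1)}=\frac{p^2}{\beta r}. \tag{7}
$$

*Proof.* See Appendix A. ∎

### C. A Quadratic Identity

Fix a critical rate. Our aim is to show that $T$ and $Y$ have the same distribution. Let

$$
u(x)=T(x)-Y(x),\qquad U(x)=\sum_{k=1}^xu(k),\qquad V(x)=\sum_{k=1}^xb(k)u(k).
$$

By Lemma 2, $u$ decays geometrically and sums to zero, so $U$ also decays geometrically. Put

$$
\gamma=\frac q\lambda\big(p(1+q)-1\big),\qquad h(x)=q^x,\qquad g(x)=(q-\lambda x)q^x,
$$

and define $R=U-\gamma h$ and $Q=V-\gamma g$. If $a=1$, then (7) gives $p=1/(1+q)$ and $\gamma=0$. The correction terms are thus needed only when service cannot finish in one slot. Finally, let

$$
N(z)=-\frac{q(1-z)^2}{(1-qz)(z-q)},\qquad K(z)=(1+q)N(z)-\frac1{1-L(z)}.
$$

In expressions involving $\omega$, transforms are evaluated at $z=e^{i\omega}$, and $t=|1-z|$.

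**Lemma 3.** *At a critical rate, $V$ decays geometrically, $\hat Q=K\hat R$, and*

$$
\sum_{x\ge1}\Big(\frac1{b(x+1)}-\frac1{b(x)}\Big)V(x)^2+\frac{\gamma^2}{q(1+q)}
=\frac1\pi\int_0^\pi 2\sin\omega\;(\operatorname{Im}K)\,|\hat R|^2\,d\omega. \tag{8}
$$

*Proof.* See Appendix B. ∎

The left side of (8) is non-negative. In continuous time the analogous right side is non-positive, which ends the proof (Appendix E). In discrete time the integrand need not have a fixed sign, and we use the following bound. Let $\epsilon=0$ if $a=1$ and $\epsilon=1$ if $a\ge2$, and set

$$
M(\omega)=\frac{2q^2}{\lambda}+\frac{2q\epsilon}{t^2}.
$$

**Lemma 4.** *At a critical rate, $|K|^2>2M\sin\omega\,\operatorname{Im}K$ for all $0<\omega<\pi$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Theorem 1 shows that (d) implies (a) and (b). Each of these implies (c), the second by Lemma 1. It remains to show that (c) implies (d).

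By convexity,

$$
\frac1{b(x+1)}-\frac1{b(x)}\ge\frac1{b(2)}-\frac1{b(1)}=\frac{\lambda}{2q^2}.
$$

On the unit circle, $|1-qz|^2=\lambda^2+qt^2$, so $\hat g=q(1-z)/(1-qz)^2$ satisfies $|\hat g|\le1/t$. Since $\gamma=0$ when $\epsilon=0$, the Cauchy–Schwarz inequality gives

$$
|K\hat R|^2=|\hat V-\gamma\hat g|^2\le M\Big(\frac{\lambda}{2q^2}|\hat V|^2+\frac{\gamma^2}{q(1+q)}\Big).
$$

We divide by $M$, integrate, and use Parseval's identity and (8), to obtain

$$
\int_0^\pi\Big(\frac{|K|^2}{M}-2\sin\omega\,\operatorname{Im}K\Big)|\hat R|^2\,d\omega\le0.
$$

Lemma 4 forces $R\equiv0$. As $R(0)=-\gamma$, we get $\gamma=0$ and $U\equiv0$. Thus $p=1/(1+q)$ and $T^*=\lambda z/(1-qz)$. Equation (3) now yields

$$
W^*(z)=\frac{1-q^2z}{(1+q)(1-qz)},\qquad S^*(z)=\frac{T^*(z)}{W^*(z)}=\frac{(1-q^2)z}{1-q^2z},
$$

which is (d). ∎

## V. Non-linear Functions of the AoI

For geometric service, the optimality equations of [4] for the linear and the quadratic CoUD are different. This leaves open whether another service distribution does for the AoI what the geometric distribution does for the PAoI.

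**Theorem 3.** *In the FCFS Geo/G/1 queue with $1<m<\infty$, no admissible rate is critical for the AoI. Hence no rate minimizes the average CoUD for every cost.*

*Proof.* See Appendix D. ∎

## VI. The FCFS M/G/1 Queue

Consider now Poisson arrivals of rate $\lambda$ and i.i.d. non-negative real service times. The representation of $A$ in (1) remains valid [5, Eq. (31)].

**Theorem 4.** *In the FCFS M/G/1 queue with mean service time $0<m<\infty$, a rate $\lambda\in(0,1/m)$ minimizes $\Pr(A>x)$ for every $x\ge0$ if and only if $S$ is exponential and $\lambda m=1/2$.*

*Proof.* See Appendix E. ∎

## VII. A Numerical Example

We compare two servers with a mean service time of two slots. For the geometric server, $\lambda=1-1/\sqrt2\approx0.293$ is optimal for every cost of the PAoI.

For the deterministic server, $L(z)=\beta z$, and

$$
A(x+2)=(1-q^x)(1-\beta^{x-1}),\quad x\ge2.
$$

The probability $\Pr(A>4)$ is smallest when $4q^3=1+q^2$, that is, at $\lambda\approx0.275$. The mean PAoI is smallest at $\lambda=1/3$. As the threshold grows, the optimal rate tends to the solution of $q=\beta$, which is $(3-\sqrt5)/2\approx0.382$.

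The violation probability has order $(2/3)^x$ at the mean-optimal rate, while order $((\sqrt5-1)/2)^x$ is achievable. Tuning for the mean therefore loses a factor that is exponential in the threshold.

## VIII. Final Remarks

We have shown that, in FCFS queues with Bernoulli or Poisson arrivals, a cost-independent optimal rate for the PAoI characterizes memoryless service. For every other service distribution in our models, any choice of rate is suboptimal for some violation threshold. In the Geo/G/1 model, the latter holds for the AoI under all the service distributions considered. Our results do not quantify the loss when service is only close to geometric, and they do not cover other arrival processes.

## Appendix A. Proof of Lemmas 1 and 2

From (1),

$$
A^*(z)=S^*(z)\Big[T^*(z)-\frac{1-z}{1-qz}\,T^*(qz)\Big].
$$

Together with (4) and $L(1)<1$, this gives the following fact. If $S^*$ has radius of convergence greater than one, then $A^*$ is jointly analytic in $z$ and the rate, for $z$ in a disc of radius greater than one and rates near any admissible $\lambda$.

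*Proof of Lemma 1.* By (4), $W$ is a geometric sum of variables with probabilities proportional to $\Pr(S>k)$. Hence all moments below are finite. Fix $0<\lambda_0<\lambda$, and mark quantities at rate $\lambda_0$ by the subscript $0$. The ratio

$$
\frac{W^*}{W_0^*}=\frac p{p_0}\Big(1+\Big(1-\frac{\beta_0}{\beta}\Big)\frac{L}{1-L}\Big)
$$

is the generating function of a random variable $J$. It satisfies $P_J(j)\ge\kappa\Pr(S>j)$ for $j\ge1$, where $\kappa=p(\beta-\beta_0)/p_0>0$. Thus $T\overset d=T_0+J$ with independent summands. By (1) and the optimality of $\lambda$,

$$
\mathbb E[(T_0+S)^k]+\mathbb E[J^k]\le\mathbb E[A^k]\le\mathbb E[A_0^k]\le\mathbb E[(T_0+S)^k]+\mathbb E[(Y_0+S)^k].
$$

Also, $\mathbb E[J^k]\ge\kappa\,\mathbb E[(S-1)^{k+1}]/(k+1)$. With $m_k=\mathbb E[(S-1)^k]/k!$ and $y_j=\mathbb E[(Y_0+1)^j]/j!$, it follows that

$$
\kappa\, m_{k+1}\le\sum_{j=0}^ky_jm_{k-j},\quad k\ge1.
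$$

Choose $\theta>0$ with $\theta\,\mathbb E[e^{\theta(Y_0+1)}]\le\kappa/2$. The sums $\Sigma_n=\sum_{k\le n}m_k\theta^k$ obey $\Sigma_{n+1}\le1+m_1\theta+\Sigma_n/2$, so they are bounded. Hence $\mathbb E[e^{\theta S}]<\infty$, and the analyticity above applies.

Every moment of $A$ has zero derivative at $\lambda$. So all Taylor coefficients of $dA^*/d\lambda$ at $z=1$ vanish, and $dA^*/d\lambda\equiv0$. ∎

*Proof of Lemma 2.* Write $\partial=\beta\,d/d\beta=\lambda q\,d/d\lambda$. Then $\partial L=L$ and $\partial p=-r$, so

$$
\partial Y(x)=b(x)Y(x),\qquad \partial W^*=-\frac1p\,W^*(1-W^*). \tag{9}
$$

Cancelling the factor $S^*$ in (1), criticality means that $\partial[Y(x)T(x)]=0$ for all $x$. This says $\partial T(x)=-b(x)T(x)$, which is (6).

Let $\tilde W$ be a copy of $W$ independent of $T$. The coefficients of (6) read

$$
\Pr(T\le x<T+\tilde W)=p\,b(x)T(x).
$$

The smallest value of $T$ is $a$, and taking $x=a$ gives $r=p\,b(a)$. For general $x$ we get $P_T(a)\Pr(W>x-a)\le b(x)$, so $W^*$ converges for $|z|<1/q$. The same follows for $T^*$, because $\lambda\Pr(T>x+1)\le\Pr(W>x)$ by (2), and for $S^*$, because $T\overset d=W+S$.

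By analyticity, $\partial\,\mathbb E[A]=0$. In view of (5), this reads $-1/\beta+\mathbb E[W]/p=0$. Hence $L'(1)=p^2/\beta$ and $\mathbb E[T]=p/\beta+1+r/\beta=1/\lambda$. ∎

## Appendix B. Proof of Lemma 3

We substitute $T^*=\lambda z/(1-qz)+(1-z)^2\hat U$ in (3), and use the identity $\lambda^2z-(z-q)(1-qz)=q(1-z)^2$. The result is

$$
1-W^*=\frac{pq(1-z)}{1-qz}-\frac{\lambda(1-z)^2}{z-q}\,\hat R. \tag{10}
$$

The left side has no pole at $q$. Thus $\hat R(q)=0$, that is,

$$
\hat u(q)=\frac{\gamma}{1+q}. \tag{11}
$$

Since $\widehat{bY}=\lambda qz/(1-qz)^2$, equation (10) gives

$$
\hat Y(1-W^*)=p\,\widehat{bY}-(1-z)(1-N)\hat R,\qquad
\hat h\,(1-W^*)=p\,\hat g+\frac\lambda qN\hat R.
$$

We subtract the first equation from (6) and divide by $1-z$. Inserting $U=R+\gamma h$ and using the second equation, we get

$$
p\hat V=(1-W^*)\hat U-(1-N)\hat R=\Big[\Big(1+\frac{\gamma\lambda}{q}\Big)N-W^*\Big]\hat R+p\gamma\hat g.
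$$

As $1+\gamma\lambda/q=p(1+q)$, this is $\hat Q=K\hat R$. It also shows that $\hat V$ is analytic for $|z|<1/q$. Hence $V$ decays geometrically, and

$$
\sum_{x\ge1}b(x)u(x)=0. \tag{12}
$$

For real square-summable sequences, define the antisymmetric form

$$
\Omega(f_1,f_2)=\sum_{x\ge0}\big[f_1(x+1)f_2(x)-f_1(x)f_2(x+1)\big].
$$

Parseval's identity gives $\Omega(f_1,f_2)=\frac1\pi\int_0^\pi2\sin\omega\,\operatorname{Im}\big(\hat f_1\overline{\hat f_2}\big)\,d\omega$. So the right side of (8) equals

$$
\Omega(Q,R)=\Omega(V,U)-\gamma\big[\Omega(V,h)+\Omega(g,U)\big]+\gamma^2\,\Omega(g,h). \tag{13}
$$

To evaluate these terms, note that if $f_1(0)=0$, then

$$
\Omega(f_1,f_2)=\sum_{x\ge1}\big(f_1(x)-f_1(x-1)\big)\big(f_2(x)+f_2(x-1)\big).
$$

First,

$$
\Omega(V,U)=-\Omega(U,V)=-\sum_{x\ge1}\frac{V(x)^2-V(x-1)^2}{b(x)}.
$$

Summation by parts turns this into the series in (8). The boundary term vanishes because $|V(x)|\le b(x)\sum_k|u(k)|$ by (12).

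Second, we use $b(x)q^x=b(x)-\lambda xq^x$ and (12) to obtain

$$
\Omega(V,h)=\frac{1+q}{q}\sum_{x\ge1}b(x)q^xu(x)=-\frac{1+q}{q}\sum_{x\ge1}\lambda xq^xu(x),
$$

while

$$
\Omega(g,U)=-\sum_{x\ge1}q^{x-1}\big[1+q^2-(1+q)\lambda x\big]u(x).
$$

By (11), the sum of these two terms is $-\gamma(1+q^2)/(q(1+q))$.

Third, $\Omega(g,h)=-\lambda\sum_{x\ge0}q^{2x+1}=-q/(1+q)$. The terms of (13) that contain $\gamma$ therefore add up to $\gamma^2/(q(1+q))$. ∎

## Appendix C. Proof of Lemma 4

Let $c=\cos(\omega/2)$, so that $t^2=4(1-c^2)$ and $\sin\omega=tc$. On the unit circle, $N=qt^2/(\lambda^2+qt^2)$ is real. Hence $\operatorname{Im}K=-\operatorname{Im}L/|1-L|^2$, and the claim is immediate if $\operatorname{Im}L>0$. From now on, fix $\omega\in(0,\pi)$ with $\operatorname{Im}L\le0$.

**Step 1: Lower bounds on the frequency.** We show that

$$
\omega\ge\pi/\bar k, \tag{14}
$$

and that

$$
(t^2-1)(\bar k-1)\ge1\quad\text{if }\omega\ge\pi/2. \tag{15}
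$$

For (14) we use a classical convexity bound for characteristic functions. Put $\chi=(S-\frac12)\omega-\pi$. Summing the sines in (4) gives

$$
t\operatorname{Im}L=\beta\big(c+\mathbb E[\cos\chi]\big).
$$

Since $\bar k=\mathbb E[S(S-1)]/(2(m-1))$,

$$
\mathbb E[\chi^2]=(\pi-\omega/2)^2+2(m-1)\,\omega\,(\bar k\omega-\pi).
$$

The function $\varphi(v)=\cos\sqrt{\min(v,\pi^2)}$ is convex on $[0,\infty)$ and strictly decreasing on $[0,\pi^2]$, and $\cos\chi\ge\varphi(\chi^2)$. If $\bar k\omega<\pi$, Jensen's inequality gives $\mathbb E[\cos\chi]>\cos(\pi-\omega/2)=-c$. This contradicts $\operatorname{Im}L\le0$ and proves (14).

For $\omega\ge\pi/2$ we have $t^2\ge2$, and we claim that

$$
\sin k\omega\ge\big[1-(t^2-1)(k-1)\big]\sin\omega,\quad k\ge1.
$$

This is an equality for $k=1,2$. For $k=3$ it follows from $\sin3\omega\ge-\sin\omega$. For $k\ge4$ and $t^2\le3$, the right side is at most $-2\sin\omega\le-\sqrt3$. For $k\ge4$ and $t^2\ge3$, it is at most $-k\sin\omega\le\sin k\omega$. Multiplying by $\ell_k$ and summing proves (15).

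**Step 2: Reduction to a scalar inequality.** Let $\Phi=1/(1-L)$. By (4), $\lambda S^*\Phi=q(1-z)+(z-q)\Phi$. We take squared moduli and use $|S^*|\le1$ and $(1-\bar z)(z-q)=-(1+q)t^2/2+i\lambda tc$. This gives

$$
\Big|\Phi-\frac{1+q}{2}-\frac{i\lambda c}{t}\Big|\le\frac\lambda t.
$$

So $K$ lies in the closed disc with center $\xi-i\lambda c/t$ and radius $\lambda/t$, where $\xi=(1+q)(N-\frac12)$.

The lemma can fail only if $K$ also lies in the closed disc with center $iMtc$ and radius $Mtc$. The two discs are disjoint when

$$
\xi^2-\lambda^2/4>2\lambda Mc(1-c).
$$

A direct calculation gives $\xi^2-\lambda^2/4=q(1-\psi)$, where

$$
\psi=\frac{\lambda^2(1+q)^2t^2}{(\lambda^2+qt^2)^2}\le\frac{\lambda^2(1+q)^2}{q^2t^2+2q\lambda^2}\le\frac{\lambda^2(1+q)^2}{q^2t^2}. \tag{16}
$$

After substituting $M$, it suffices to prove that

$$
\psi+4qc(1-c)+\epsilon\,\frac{\lambda c}{1+c}<1. \tag{17}
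$$

**Step 3: The case $a=1$.** Here $\epsilon=0$, and (7) gives $\bar k=1/(1-q^2)$.

If $\omega\ge\pi/2$, then (15) reads $q^2t^2\ge1$. Since

$$
1+2q\lambda^2-\lambda(1+q)^2=q(1-3q\lambda)>0,
$$

the first bound in (16) gives $\psi<\lambda$. Together with $4c(1-c)\le1$, this proves (17).

If $\omega\le\pi/2$, then (14) gives $q^2\ge1/2$ and $t\ge2\sqrt2\,\omega/\pi\ge2\sqrt2(1-q^2)$. Hence $\psi\le1/(8q^2)$. Also, $4c(1-c)\le2\sqrt2-2<5/6$. The convex function $1/(8q^2)+5q/6$ is less than one at both $q=1/\sqrt2$ and $q=1$, which proves (17).

**Step 4: The case $a\ge2$.** Here $\epsilon=1$ and $r=\beta(m-1)\ge\beta(a-1)$. By (7), $r/(1-r)=b(a)\le b(2)$, so

$$
\frac\lambda q\le r\le\frac{2q^2}{1+q+2q^2}.
$$

This implies $q^{-3}+q^{-1}\le4$, and hence $q>0.72$. By the convexity of $b$,

$$
\frac r{1-r}=b(a)\ge q-(a-1)\frac{q\lambda}{1+q}\ge q-\frac{q^2r}{1+q}.
$$

If $r\le3/8$, the left side would be at most $0.6$. The right side would be at least $q-3q^2/(8(1+q))$, which increases in $q$ and exceeds $0.606$ at $q=0.72$. Thus $r>3/8$, and (7) gives $\bar k<25/(24\beta)$.

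If $\omega\le\pi/3$, then (14) gives $t\ge3\omega/\pi>2.88\,\beta$. Hence $\psi\le4\beta^2/t^2<1/2$. Moreover, $4c(1-c)\le2\sqrt3-3<1/2$ and $c/(1+c)\le1/2$. The other two terms of (17) therefore sum to at most $1/2$.

If $\omega\ge\pi/3$, then $t\ge1$. From $q>0.72$ we have $\lambda(1+1/q)^2<8/5$ and $q>5\lambda/2$. Hence $\psi<8\lambda/(5t^2)$, whereas

$$
\begin{aligned}
1-4qc(1-c)-\frac{\lambda c}{1+c}&=\frac{\lambda}{1+c}+q(1-2c)^2\\
&\ge\frac\lambda{t^2}\Big[4(1-c)+\frac52(1-2c)^2\Big]
=\frac{\lambda}{t^2}\Big[\frac85+10\Big(c-\frac7{10}\Big)^2\Big].
\end{aligned}
$$

This proves (17) in the last case. ∎

## Appendix D. Proof of Theorem 3

By (1), the coefficient of $z^{x+1}$ in $\Delta^*/S^*$ is $\lambda[W(x)-Y(x)T(x)]$. By (2), this equals $Y(x+1)W(x)-Y(x)W(x-1)$. Hence, with independent variables,

$$
\Delta\overset d=\max(Y,W+1)+S.
$$

Let $G(x)=W(x-1)$, and suppose that $\lambda$ is critical for the AoI. Then $\partial[Y(x)G(x)]=0$, and (9) gives $\hat G(1-W^*)=p\,\widehat{bG}$. Equivalently,

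$$
W^*(W^*-1)=p\,\frac{z-1}{z}\,\widehat{bG}. \tag{18}
$$

As in Lemma 2, comparing coefficients shows that $W^*$ converges for $|z|<1/q$. By (4), $L(1/q)\le1$.

Equation (4) also gives $\Pr(W\ge x)=\sum_k\ell_k\Pr(W\ge x-k)$ for $x\ge1$. Induction yields Lundberg's inequality $\Pr(W\ge x)\le q^x$. Thus $v=G-Y$ satisfies $0\le v(x)\le q^x$, and the function

$$
H(z)=4p\,\frac{z-1}{z}(1-qz)^2\,\widehat{bG}(z)=4p(z-1)\Big[\lambda q+\frac{(1-qz)^2}{z}\,\widehat{bv}(z)\Big]
$$

is analytic and positive on $(1,q^{-2})$. Solving (18) for $1<z<1/q$, we find

$$
2(1-qz)W^*(z)=1-qz+\sqrt{(1-qz)^2+H(z)}. \tag{19}
$$

Since $H(1/q)=4p\lambda^2$, we have $(1-qz)W^*(z)\to\lambda\sqrt p$ as $z\uparrow1/q$. From $\hat v=(Y^*-zW^*)/(z-1)$, it follows that $(1-qz)\hat v(z)\to1-\sqrt p>0$. Now $\widehat{bv}(z)\ge\lambda\hat v(qz)$, because $b(x)\ge\lambda q^x$. Therefore $H(z)\to\infty$ as $z\uparrow q^{-2}$.

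By (4) and (19), on $(1,1/q)$,

$$
L(z)=1-\frac{2p(1-qz)}{1-qz+\sqrt{(1-qz)^2+H(z)}}. \tag{20}
$$

The right side is analytic on all of $(1,q^{-2})$. Pringsheim's theorem [12, Theorem IV.6] states that a power series with non-negative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. So the series $L$ converges on $(1,q^{-2})$, and (20) holds there.

Then $L(1/q)=1$ and $L(z)\to1$ as $z\uparrow q^{-2}$. This is impossible, since $L$ is strictly increasing when $m>1$. ∎

## Appendix E. Proof of Theorem 4

For exponential service of rate $\mu$, the system time is exponential of rate $\mu-\lambda$. Hence

$$
\Pr(\max(Y,T)>x)=e^{-\lambda x}+e^{-(\mu-\lambda)x}-e^{-\mu x},
$$

which is smallest at $\lambda=\mu/2$.

For the converse, scale time so that the optimal rate is $\lambda=1$. In this appendix, $X^*(s)=\mathbb E[e^{-sX}]$ and $\hat f$ is the Laplace transform. Let $p=1-m$ and $L(s)=(1-S^*(s))/s$. The Pollaczek–Khinchine formula gives

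$$
W^*=\frac p{1-L},\qquad T^*=ps+(1-s)W^*.
$$

The compound geometric distribution of $W$ is differentiable in the rate, in total variation. Equation (9) holds with $\partial=\lambda\,d/d\lambda$ and $b(x)=x/(e^x-1)$. As in Lemma 2, we obtain (6), and $W$ and $T$ have finite exponential moments of every order less than one. The rate also minimizes $\mathbb E[A]$, which gives $\mathbb E[W]=p$ and $\mathbb E[T]=1=\mathbb E[Y]$.

Define $u=T-Y$, $U(x)=\int_0^xu$, and $V(x)=\int_0^xbu$. Put

$$
\gamma=2p-1,\qquad h(x)=e^{-x},\qquad g(x)=(1-x)e^{-x},
$$

and again $R=U-\gamma h$ and $Q=V-\gamma g$. Substituting $T^*=1/(1+s)+s^2\hat U$ gives

$$
1-W^*=\frac{ps}{1+s}-\frac{s^2}{1-s}\,\hat R, \tag{21}
$$

so $\hat u(1)=\gamma/2$. Equation (6) becomes $p\hat V=(1-W^*)\hat U-\hat R/(1-s^2)$. Using (21) once more, we get

$$
\hat Q=K\hat R,\qquad K(s)=-\frac{2s^2}{1-s^2}-\frac1{1-L(s)}.
$$

In particular, $\hat V$ is bounded near zero, so $\int_0^\infty bu=0$. Thus $U$, $V$, and their derivatives decay exponentially.

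Let $\Omega(f_1,f_2)=\int_0^\infty(f_1'f_2-f_1f_2')$. Integrating by parts and using $b(x)e^{-x}=b(x)-xe^{-x}$, we find

$$
\Omega(V,U)=\int_0^\infty|b'|U^2,\qquad \Omega(V,h)=-2\int_0^\infty xe^{-x}u,
$$

$$
\Omega(g,U)=-2\int_0^\infty(1-x)e^{-x}u,\qquad \Omega(g,h)=-\frac12.
$$

The expansion (13) therefore gives

$$
\Omega(Q,R)=\int_0^\infty|b'|U^2+\frac{\gamma^2}{2}. \tag{22}
$$

We also compute $\Omega(Q,R)$ by Parseval's identity, using $\widehat{f'}=s\hat f-f(0)$. The terms containing $Q(0)$ and $R(0)$ cancel, because $\frac1\pi\int_{\mathbb R}\operatorname{Re}\hat f(i\omega)\,d\omega=f(0)$ for $f=Q,R$, by Fourier inversion of the even extension. What remains is

$$
\Omega(Q,R)=\frac1\pi\int_{\mathbb R}\operatorname{Re}\big(i\omega K(i\omega)\big)|\hat R(i\omega)|^2\,d\omega
=-\frac1\pi\int_{\mathbb R}\frac{\mathbb E[1-\cos\omega S]}{|1-L(i\omega)|^2}\,|\hat R(i\omega)|^2\,d\omega\le0.
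$$

Since $b'<0$, comparison with (22) gives $U\equiv0$ and $p=1/2$. Then (21) yields $S^*=T^*/W^*=2/(2+s)$. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "The cost of delay in status updates and their value: Non-linear ageing," *IEEE Transactions on Communications*, vol. 68, no. 8, pp. 4905–4918, 2020.

[3] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *Journal of Communications and Networks*, vol. 21, no. 3, pp. 204–219, 2019.

[4] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis," arXiv:2002.08798, 2020.

[5] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Transactions on Information Theory*, vol. 65, no. 12, pp. 8305–8324, 2019. Numbering follows arXiv:1804.06139.

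[6] V. Tripathi, R. Talak, and E. Modiano, "Age of information for discrete time queues," arXiv:1901.10463, 2019.

[7] Y. Inoue, M. Mandjes, and L. Ravner, "Structure-aware online optimization of the age of information with unknown system statistics," arXiv:2610.13142, 2026.

[8] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Statistical guarantee optimization for AoI in single-hop and two-hop systems with periodic arrivals," arXiv:1910.09949, 2019.

[9] L. Hu, Z. Chen, Y. Jia, M. Wang, and T. Q. S. Quek, "Asymptotically optimal arrival rate for IoT networks with AoI and peak AoI constraints," *IEEE Communications Letters*, vol. 25, no. 12, pp. 3853–3857, 2021.

[10] P. D. Finch, "The output process of the queueing system M/G/1," *Journal of the Royal Statistical Society, Series B*, vol. 21, no. 2, pp. 375–380, 1959.

[11] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

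[12] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge University Press, 2009.
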